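\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Long-time dynamics of partially and fully parallel
$Q$-Ising neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study zero-temperature $Q$-Ising networks with symmetric Hebbian or
Gaussian couplings and no self-coupling, in which each neuron is updated with
probability $p$ per step. The thermodynamic limit precedes the long-time
limit. The input is sign-symmetric and stochastically increasing in one
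pattern, and the activity is assumed not to die out, which is automatic for
even $Q$. For every finite $Q$, every loading and gain, and $p$ below a
positive constant, the energy is a Lyapunov function, although extensively
many neurons move at once. The fraction of unstable neurons then tends to
zero, in time average at least as fast as $(pt)^{-2/3}$, and the fraction of
local fields within $x$ of a threshold is eventually of exact order $x^2$.
For all $p$, including $p=1$, the order parameters of the Hebbian network stay
at a positive distance from each replica-symmetric solution with nonzero
activity and susceptibility below one. For $p=1$ and Gaussian couplings the
dynamics never converges to a fixed point.
\end{abstract}

\section{Introduction}

Over a bounded number of time steps, the zero-temperature dynamics of large
symmetric networks is well understood. It reduces to a single neuron subject
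to coloured Gaussian noise and a retarded self-interaction
\cite{GDM,EO,BBV}, and reductions of this kind are now theorems
\cite{Han,DGPZ}.

Long times are harder, because the reduced process remembers its whole past.
For fully connected $Q$-Ising networks, Boll\'e, Jongen and Shim \cite{BJS}
set two-cycles aside and assumed that the local field becomes stationary. They
resolved the resulting multivalued equation by a Maxwell construction
(cf.\ \cite{SF}) and recovered the replica-symmetric equations of \cite{BRS}.
The construction predicts a gap of finite width in the field distribution
around each threshold \cite{BS}. The underlying recursion was later recognized
as a short-memory approximation \cite{BBV}.

Simulations and heuristic theories of the Sherrington--Kirkpatrick (SK) model
suggest instead a density that vanishes linearly. This pseudogap is the
signature of marginal stability \cite{PP,EBBM,MW}. The closest rigorous result
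is due to Huang and Sellke \cite{HS}: Lipschitz and low-degree algorithms
cannot find gapped states of the SK model. It excludes a hard gap there, but
does not show that the density vanishes at the threshold. For Hebbian
couplings at small loading the dynamics is known to stay near the pattern
\cite{KP}, which leaves the nature of its final state open.

Here each neuron is updated with probability $p$ per step, so that $p=1$ is
the dynamics of \cite{BJS}. Partial updating is used in practice to suppress
oscillations \cite{OKH}. For $0<p<1$, however, neither the usual energy
argument for sequential updating nor its parallel counterpart \cite{Per}
applies. We first let the number of neurons tend to infinity, take a symmetric
and monotone input (Section~\ref{sec:mod}), and exclude trajectories whose
activity dies out. We then prove the following for every finite $Q$, loading
and gain.

\begin{itemize}
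\item For $p$ below a positive constant the energy decreases at each step,
and the fraction of unstable neurons tends to zero, with a power-law bound on
its time average (Theorem~\ref{th:lyap}).
\item For any $p$, a state with few unstable neurons has a linear pseudogap,
with upper and lower bounds of the same order (Theorem~\ref{th:gap}). For
small $p$ this describes all late times.
\item For any $p$, the order parameters of the Hebbian network never approach
a solution of the fixed-point equations of \cite{BJS} with nonzero activity
and susceptibility below one (Theorem~\ref{th:rs}).
\item For $p=1$ and Gaussian couplings the network never converges to a fixed
point, however good the retrieval (Theorem~\ref{th:cyc}). We do not know
whether this holds for Hebbian couplings.
\end{itemize}

The main tool is a way of resampling part of the Gaussian noise, tuned so that
the neurons vary no more than the resampled noise does. It is available at
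every scale and every time. Comparing two runs whose correlation is varied
continuously is an idea that we take from overlap-gap arguments such as
\cite{HS}.

Section~\ref{sec:mod} defines the model and Section~\ref{sec:sch} sets up the
effective process and the resampling. Section~\ref{sec:gap} treats the local
field, Section~\ref{sec:lyap} the energy, Section~\ref{sec:rs} the fixed-point
equations and Section~\ref{sec:cyc} fully parallel updating.
Section~\ref{sec:con} says what remains open.

\section{The model}\label{sec:mod}

There are $N$ neurons with values in
$\cS=\{-1=s_1<\dots<s_Q=1\}$, where $2\le Q<\infty$ and $\cS=-\cS$. Let
$\delta$ be the smallest spacing in $\cS$. For $b>0$ the thresholds are
$\theta_k=b(s_k+s_{k+1})$, $1\le k<Q$. The gain function is $g(x)=s_k$ for
$\theta_{k-1}\le x<\theta_k$, with $\theta_0=-\infty$, $\theta_Q=\infty$. Let
$d(x)$ be the distance from $x$ to the nearest threshold. Then $g(x)$ maximizes
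$x\sigma-b\sigma^2$ over $\cS$, and
\begin{equation}\label{margin}
 [xg(x)-bg(x)^2]-[x\sigma-b\sigma^2]\ge\delta\,d(x)
 \qquad\text{for }\sigma\in\cS,\ \sigma\ne g(x).
\end{equation}

The patterns $\xi_i^\mu\in\cS$, $1\le\mu\le P$, are i.i.d.\ with a symmetric
law of variance $A>0$, and $P/N\to\alpha>0$. Write $\xi_i=\xi_i^1$. We put
$J_{ii}=0$ and consider two kinds of couplings for $i\ne j$:
\[
 \kappa=1:\ \ J_{ij}=\frac1{NA}\sum_{\mu}\xi_i^\mu\xi_j^\mu,
 \qquad
 \kappa=0:\ \ J_{ij}=\frac{\xi_i\xi_j}{NA}+\sqrt{\frac\alpha N}\,W_{ij}.
\]
Here $W$ is symmetric with zero diagonal and independent standard normal
entries above it. The case $\kappa=1$ is the fully connected network of
\cite{BJS}. The case $\kappa=0$ is the usual mean-field counterpart of the
symmetrically, extremely diluted network \cite{WS}.

With $h_i(t)=\sum_jJ_{ij}\sigma_j(t)$ and independent Bernoulli variables
$u_i(t)$ of mean $p\in(0,1]$, the dynamics is
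\[
 \sigma_i(t+1)=\sigma_i(t)+u_i(t)\,[g(h_i(t))-\sigma_i(t)].
\]

We make the following assumption on the input throughout. The pairs
$(\xi_i,\sigma_i(0))$ are i.i.d.\ and independent of the remaining randomness.
Their law is invariant under a joint change of sign, $\E\sigma_i(0)^2>0$, and
$\P(\sigma_i(0)\ge x\mid\xi_i)$ is nondecreasing in $\xi_i$ for every $x$.
Examples are the pattern itself, the pattern with randomly chosen entries
redrawn from a symmetric law, and a symmetric input independent of the
pattern. For $Q=2$ and $\kappa=0$ the last example has the same limit dynamics
as a quench of the SK model.

\section{General dynamical scheme}\label{sec:sch}

We write $\|\cdot\|$ for the $L^2$ norm, and $\Phi,\varphi$ for the standard
normal distribution function and density. Constants implied by $\lesssim$
depend only on $\cS,b,\alpha,A$ and, where it is assumed, on a lower bound
$a_*$ for the activity. They never depend on $t$, $p$ or the input.

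\subsection{The effective neuron}

Let $w=(\xi,\sigma_0,u_0,u_1,\dots)$ have the law of the data at one site. Let
$z=(z_t)$ be a centred Gaussian process independent of $w$. The effective
process is
\begin{gather}
 h_t=\xi m(t)+\eta_t+Z_t,\qquad
 \sigma_{t+1}=\sigma_t+u_t[g(h_t)-\sigma_t],\label{eff1}\\
 \eta=\sqrt\alpha\,Kz,\qquad Z=\alpha M\sigma,\qquad
 K=(1-\kappa G)^{-1},\qquad M=GK,\label{eff2}\\
 C(t,s)=\E z_tz_s=\E\sigma_t\sigma_s,\qquad
 G(t,s)=\frac{\partial}{\partial v_s}\E\,\sigma_t(w,\eta+v)\Big|_{v=0}.
 \label{eff3}
\end{gather}
The main overlap is $m(t)=\E\xi\sigma_t/A$ and the activity is $a(t)=C(t,t)$.
In (\ref{eff3}), $\sigma_t$ is regarded as a function of $w$ and $\eta$ with
$m$ and $M$ held fixed. Since $G$ is strictly lower triangular, the equations
are solved one time step after another.

\begin{lemma}\label{le:eff}
(a) Every finite section of $C$ is nonsingular. The field $h_t$ has a
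continuous density $f_t$, and $\P(g(h_t)\neq\sigma_t)>0$.

(b) For fixed $t$, the empirical law of $(\xi_i,\sigma_i(s),h_i(s))_{s\le t}$
converges weakly, in probability, to the law of $(\xi,\sigma_s,h_s)_{s\le t}$.

(c) All entries of $m,C,G,K,M$ are nonnegative, and $\sigma_t,h_t$ are
nondecreasing in each $\eta_s$.
\end{lemma}

\begin{proof}
(a) Suppose $C$ is nonsingular up to time $t$. So is the covariance $\Sigma$
of $\eta$. Given $w$ and $\eta_0,\dots,\eta_{t-1}$, the states
$\sigma_0,\dots,\sigma_t$ are fixed and $h_t$ is Gaussian with a deterministic
positive variance. This proves the claims on $h_t$, and shows that
$\sigma_{t+1}$ is not a linear combination of earlier states. Differentiating
the Gaussian density gives $G(t+1,\cdot)=\E[\sigma_{t+1}\eta]\Sigma^{-1}$.

(b) For $\kappa=1$ let $B=X^TX-\alpha$, where
$X=(\xi_i^\mu/\sqrt{NA})_{\mu\ge2,\,i}$. For $\kappa=0$ let
$B=\sqrt{\alpha/N}\,W$. In probability, the operator norm of $B$ stays bounded
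and that of $J-B-\xi\xi^T/(NA)$ tends to zero.

We use this case of the state evolution theorem
\cite[Definition 2.3, Theorem 2.4]{Han}. Let $x(t)=B\sigma(t)$, where
$\sigma_i(t)$ is a fixed smooth function, with bounded derivatives, of
$x_i(0),\dots,x_i(t-1)$. The function may also depend on a finitely valued
i.i.d.\ label of site $i$, independent of $B$. Then the empirical law of the
label and $x_i(0),\dots,x_i(t)$ converges to that of the label and $\eta+Z$,
given by (\ref{eff2})--(\ref{eff3}) for these functions. (For $\kappa=1$ the
theorem is applied to the symmetric matrix with off-diagonal blocks $X,X^T$.
The intermediate vector $X\sigma(t)$ has the limit $(Kz)_t$.)

Apply this to an auxiliary network with field $\xi_im(t)+x_i(t)$ and a smooth
gain $g^\tau$, where $|g^\tau|\le1$ and $g^\tau(x)=g(x)$ for $d(x)>\tau$. As
$\tau\to0$ its effective process tends to (\ref{eff1}), by induction on $t$.
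Indeed, if $C$ and $G$ converge up to time $t$, the noises can be coupled to
converge almost surely. The states up to time $t+1$ then converge, because
$d(h_s)>0$ almost surely. Hence the next row of $C$ converges, and so does that
of $G$, by the formula in (a).

A second induction compares the two networks as $N\to\infty$ and then
$\tau\to0$. If their states at time $t$ are close in mean square, the empirical
overlap tends to $m(t)$, and the norm bounds make their fields close in mean
square. By (a) the fraction of auxiliary fields near a threshold is small. So
the states at time $t+1$ are close as well.

(c) Assume the claim on $m,C,G$ up to time $t$. Then $K,M\ge0$ up to time $t$.
For fixed $(u_s)$, the variables $h_0,\dots,h_t$ and
$\sigma_0,\dots,\sigma_{t+1}$ are therefore nondecreasing in
$(\xi,\sigma_0,\eta)$, so $G(t+1,\cdot)\ge0$. By Pitt's theorem \cite{Pitt}, a
Gaussian vector with nonnegative covariances is associated: nondecreasing
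functions of it have nonnegative covariance. The pair $(\xi,\sigma_0)$ is
associated, being a nondecreasing function of two independent variables. Hence
$(\xi,\sigma_0,\eta)$ is associated. By symmetry each $\sigma_s$ has mean zero
given $(u_s)$. Thus $C(t+1,\cdot)\ge0$ and $m(t+1)\ge0$.
\end{proof}

Call the neuron \emph{unstable} on the event $U_t=\{g(h_t)\ne\sigma_t\}$, and
put
\begin{gather*}
 \eps(t)=\P(U_t),\qquad F_t(x)=\P(d(h_t)\le x),\qquad
 \cE(t)=-\tfrac12\E\sigma_th_t+b\,a(t),\\
 \gamma(t)=\E\big[h_t(g(h_t)-\sigma_t)-b(g(h_t)^2-\sigma_t^2)\big].
\end{gather*}
Thus $\cE$ is the energy per neuron, and $\gamma$ is the mean energy released
by updating one neuron alone. By Lemma~\ref{le:eff}(b) and the norm bound on
$J$, these are the limits in probability of the corresponding network averages.

If $Y$ is centred, jointly Gaussian with $\eta$, and $(Y,\eta)$ is independent
of $w$, the formula for $G$ gives
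\begin{equation}\label{ibp}
 \E\sigma_tY=\sum_sG(t,s)\,\E\eta_sY .
\end{equation}
So $Y_t=(G\eta)_t=\sqrt\alpha(Mz)_t$ is the orthogonal projection of $\sigma_t$
onto the closed span of the $z_s$. Since $K=1+\kappa M$, and $z$ and $\sigma$
have the same Gram matrix,
\begin{gather}
 \eta_t=\sqrt\alpha z_t+\kappa Y_t,\qquad \|Z_t\|=\sqrt\alpha\|Y_t\|,\qquad
 \|Z_t-Z_s\|\le\sqrt\alpha\|\sigma_t-\sigma_s\|,\label{iso}\\
 \E\sigma_sh_t=Am(s)m(t)+\alpha\,(MC+CM^T+\kappa MCM^T)(s,t).\label{sym}
\end{gather}
In particular $\|h_t\|\lesssim1$, and (\ref{margin}) gives
\begin{equation}\label{gam}
 \delta\,\E[d(h_t);U_t]\le\gamma(t)\lesssim\sqrt{\eps(t)} .
\end{equation}

\begin{lemma}\label{le:act}
There is $a_*>0$, depending only on $\cS,b,\alpha,A$, such that either
$a(t)\ge a_*$ for all $t$ or $a(t)\to0$. For even $Q$ the first case holds.
\end{lemma}

\begin{proof}
For even $Q$ we have $0\notin\cS$ and the claim is clear. Otherwise $g$
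vanishes near zero. Let $n_t=\P(\sigma_t\ne0)$, which is comparable to $a(t)$.
From $\|Y_t\|^2=\E\sigma_tY_t\le n_t^{3/4}\|Y_t\|_4$ we get
$\|Z_t\|\lesssim n_t^{3/4}$. Also $m(t)\lesssim n_t$ and
$\E\eta_t^4\lesssim n_t^2$. Hence $\P(g(h_t)\ne0)\lesssim n_t^{3/2}$ for small
$n_t$. Below a fixed level, therefore, $n_{t+1}\le(1-p/2)n_t$.
\end{proof}

In the first case we call the trajectory \emph{active}.

\subsection{Resampling part of the noise}

Fix a finite time horizon, and let $\preceq$ be the positive semidefinite
order. For $0\preceq c\preceq C$ write $z=z'+z''$, with independent Gaussian
parts of covariances $C-c$ and $c$. Let $\cG$ be generated by $w$ and $z'$, and
put
\[
 \Psi(c)(t,s)=\E\,\Cov(\sigma_t,\sigma_s\mid\cG).
\]
Then $0\preceq\Psi(c)\preceq C$, and $C-\Psi(c)$ is the Gram matrix of the
variables $\E[\sigma_t\mid\cG]$.

\begin{lemma}\label{le:fam}
For $0\le\rho\le1$ the equation
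\begin{equation}\label{fam}
 c_\rho=\rho\,C+(1-\rho)\Psi(c_\rho)
\end{equation}
has a unique solution. It has nonnegative entries and satisfies
$\Psi(c_\rho)\preceq c_\rho\preceq C$. It is continuous and
$\preceq$-nondecreasing in $\rho$, with $c_0=0$ and $c_1=C$.
\end{lemma}

\begin{proof}
The block of $\Psi(c)$ up to time $t$ depends only on the block of $c$ up to
time $t-1$. So (\ref{fam}) determines $c_\rho$ recursively, with
$\Psi(c_\rho)\preceq c_\rho\preceq C$, $c_0=0$ and $c_1=C$. The other claims
follow by induction from three properties of $\Psi$.

First, $\Psi$ preserves nonnegativity of entries, by Pitt's theorem applied to
$z''$. Second, enlarging $c$ amounts to conditioning on less, which increases
the mean conditional variance of every function of $(w,z)$. So $\Psi$ is
$\preceq$-monotone, and for $\rho<\rho'$ we can use
\[
 c_{\rho'}-c_\rho=(\rho'-\rho)(C-\Psi(c_\rho))
 +(1-\rho')(\Psi(c_{\rho'})-\Psi(c_\rho)).
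\]
Third, $\Psi$ is continuous. To see this, obtain $z'$ and two copies of $z''$
by applying matrix square roots to fixed standard Gaussian vectors. Then
$2\Psi(c)$ is the Gram matrix of the differences between the two copies of
$\sigma$. Each $\sigma_t$ is bounded and continuous at almost every $z$, so
dominated convergence applies.
\end{proof}

Let $\cG_\rho$ denote the $\sigma$-algebra belonging to $c_\rho$.

\begin{lemma}\label{le:dens}
(a) Suppose $c_\rho(t,t)\ge y^2>0$, and let $T(x)=\P(h_t\ge x\mid\cG_\rho)$.
Then $\Phi^{-1}(T(x))$ is Lipschitz in $x$ with constant $1/(\sqrt\alpha y)$.
The conditional density of $h_t$ is $\lesssim1/y$. Within distance $y$ of a
threshold $\theta$ it is
$\lesssim y^{-1}\min(T(\theta),1-T(\theta))^{3/4}$.

(b) If $a(t)\ge a_*$, then $\E\,\Var(g(h_t)\mid\cG_\rho)\gtrsim\rho$.
\end{lemma}

\begin{proof}
(a) The vector $\eta''=\sqrt\alpha Kz''$ has nonnegative covariances, and
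$\|\eta_t''\|\ge\sqrt\alpha y$. Put $\zeta=\eta_t''/\|\eta_t''\|$. Condition on
$\cG_\rho$ and on the part of $\eta''$ independent of $\zeta$. Then every
$\eta_s$ is nondecreasing in $\zeta$, so $h_t$ increases with $\zeta$ at rate
at least $\sqrt\alpha y$. Up to a null set,
$\{h_t\ge x\}=\{\zeta\ge\zeta_x\}$, where
$\zeta_{x+\mu\sqrt\alpha y}\le\zeta_x+\mu$ for $\mu\ge0$. The map
$q\mapsto\Phi(\Phi^{-1}(q)-\mu)$ is convex, so Jensen's inequality gives
\[
 T(x)\ge T(x+\mu\sqrt\alpha y)\ge\Phi\big(\Phi^{-1}(T(x))-\mu\big).
\]
This is the Lipschitz bound. The conditional density is thus at most
$\varphi(\Phi^{-1}(T(x)))/(\sqrt\alpha y)$. It remains to note that
$\varphi(r+v)\lesssim\Phi(-|r|)^{3/4}$ for $|v|\le\alpha^{-1/2}$.

(b) First let $\rho=1$. As $\|h_t\|\lesssim1$, there is a constant $x_0>2b$
such that $T(-x_0)\ge\frac12\ge T(x_0)$ with probability at least $\frac12$. On
this event (a), with $y^2=a_*$, keeps $T(\theta_1)$ away from $0$ and $1$. So
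$\E\,\Var(g(h_t)\mid w)\gtrsim1$. In general $c_\rho\succeq\rho C$, so it
suffices to treat $c=\rho C$. There the Hermite expansion shows that, given
$w$, conditioning on $z'$ explains at most a fraction $1-\rho$ of the variance.
\end{proof}

\section{The local field near the thresholds}\label{sec:gap}

\begin{theorem}\label{th:gap}
For every $a_*>0$ there are $k_1,k_2>0$, depending only on
$\cS,b,\alpha,A,a_*$, with the following property. For $\kappa\in\{0,1\}$,
every $p\in(0,1]$ and every $t$ with $a(t)\ge a_*$,
\begin{gather}
 f_t(x)\le k_2\big(d(x)+\gamma(t)^{1/3}\big)\ \text{ for all }x,\qquad
 \eps(t)\le k_2\,\gamma(t)^{2/3},\label{up}\\
 k_1x^2\le F_t(x)\le k_2x^2\qquad\text{for }k_2\gamma(t)^{1/3}\le x\le1.
 \label{two}
\end{gather}
\end{theorem}

The proof occupies this section. We fix $t$, drop it from
$h,\sigma,f,F,U,a,\eps,\gamma$, and put
\[
 \omega=\max(\eps^{1/2},\gamma^{1/3})>0,\qquad
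 \Lambda=\max\Big(1,\ \sup_{x\ge\omega}F(x)/x^2\Big)<\infty .
\]
The upper bound will follow from the inequality
$\Lambda\lesssim\Lambda^{3/4}$.

\subsection{Fluctuations at a given scale}

Let $\omega\le y\le\sqrt a$. By Lemma~\ref{le:fam} there is $\rho$ with
$c_\rho(t,t)=y^2$. Take any such $\rho$ and write $c=c_\rho$, $\cG=\cG_\rho$.
Let $\bar h$ be the smallest conditional median of $h$ given $\cG$, and define
\begin{gather*}
 \bar d=d(\bar h),\qquad q_1=\P(g(h)\ne g(\bar h)\mid\cG),\qquad
 q_2=\P(U\mid\cG),\qquad q=q_1+q_2,\\
 H=\E q^{3/4},\qquad V=\E\,\Var(g(h)\mid\cG),\qquad
 \nu^2=\Var(Z_t\mid\cG),\qquad \Gamma=\E[d(h);U\mid\cG].
\end{gather*}
A median lies within one standard deviation of the mean, and $g(\bar h)$ is a
conditional median of $g(h)$. Hence $V/4\le\E q_1\le2V/\delta^2$. Moreover
$V\le2\Psi(c)(t,t)+8\eps\le10y^2$. Together with (\ref{gam}) this gives
\begin{equation}\label{mass}
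 \E q\lesssim y^2,\qquad \E\Gamma\lesssim\gamma\le y^3 .
\end{equation}

Next we bound the fluctuation of the feedback term. Let
$Y''=(G\eta'')_t=\sqrt\alpha(Mz'')_t$, which is independent of $\cG$. By
(\ref{ibp}), $\|Y''\|^2=\E\sigma Y''$. Subtracting $\E[\sigma\mid\cG]$ from
$\sigma$ gives $\|Y''\|\le y$, and hence $\|\eta_t''\|\lesssim y$. Subtracting
$g(\bar h)$ instead, H\"older's inequality given $\cG$ yields
$\|Y''\|^2\le2H\|Y''\|_4$. So $\|Y''\|\lesssim H$. Since $\Psi(c)\preceq c$,
\begin{equation}\label{feed}
 \E\nu^2=\alpha^2(M\Psi(c)M^T)(t,t)\le\alpha^2(McM^T)(t,t)
 =\alpha\|Y''\|^2\lesssim H^2 .
\end{equation}

Now $h-\E[h\mid\cG]=\eta_t''+Z_t-\E[Z_t\mid\cG]$, and
$|\bar h-\E[h\mid\cG]|\le\|\eta_t''\|+\nu$. Markov's inequality gives
\begin{equation}\label{tail}
 \P(|h-\bar h|\ge x\mid\cG)\lesssim y^4/x^4+\nu^2/x^2 .
\end{equation}
So there is a constant $L_0\ge1$ such that, for $x\ge y$, we have
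$\P(d(h)\le L_0x\mid\cG)\ge\frac12$ on $\{\bar d\le x,\ \nu\le x\}$. Thus
\begin{equation}\label{med}
 \P(\bar d\le x)\lesssim F(L_0x)+H^2/x^2\qquad(x\ge y).
\end{equation}
If $|h-\bar h|<\bar d/2$, then $g(h)=g(\bar h)$ and $d(h)>\bar d/2$. Therefore,
on $\{\bar d>0\}$,
\begin{equation}\label{qb}
 q_1\lesssim \frac{y^4}{\bar d^4}+\frac{\nu^2}{\bar d^2},\qquad
 q\lesssim \frac{y^4}{\bar d^4}+\frac{\nu^2}{\bar d^2}+\frac{\Gamma}{\bar d}.
\end{equation}

\subsection{Upper bound}

Put $L=\max(\Lambda,H/y^2)$. For $x\ge Ly$, (\ref{med}) gives
$\P(\bar d\le x)\lesssim Lx^2$. Summing over dyadic ranges,
\[
 I_n:=\E[\bar d^{-n};\bar d>Ly]\lesssim L\,(Ly)^{2-n}\qquad(n=3,6).
\]
We split $H$ in two and use H\"older's inequality with (\ref{mass}),
(\ref{feed}) and (\ref{qb}):
\begin{align*}
 \E[q^{3/4};\bar d\le Ly]&\le(\E q)^{3/4}\,\P(\bar d\le Ly)^{1/4}
 \lesssim L^{3/4}y^2,\\
 \E[q^{3/4};\bar d>Ly]&\lesssim y^3I_3+(\E\nu^2)^{3/4}I_6^{1/4}
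 +(\E\Gamma)^{3/4}I_3^{1/4}\lesssim y^2+L^{3/4}y^2 .
\end{align*}
Hence $H/y^2\lesssim\max(\Lambda,H/y^2)^{3/4}$, which implies
$H\lesssim\Lambda^{3/4}y^2$.

For each threshold, $\min(T(\theta),1-T(\theta))\le q_1$. So
Lemma~\ref{le:dens}(a) gives $f(x)\lesssim H/y$ when $d(x)\le y$, and
$F(y)\lesssim H\lesssim\Lambda^{3/4}y^2$. For $y>\sqrt a$ we have
$F(y)\le y^2/a_*$ trivially. Taking the supremum over $y\ge\omega$ gives
$\Lambda\lesssim\Lambda^{3/4}$. We conclude that
\begin{equation}\label{key}
 \Lambda\lesssim1,\qquad H\lesssim y^2\quad(\omega\le y\le\sqrt a).
\end{equation}

Choosing $y=\max(d(x),\omega)$ gives $f(x)\lesssim d(x)+\omega$. If this $y$
exceeds $\sqrt a$, the same bound follows from $f\lesssim1$, which is
Lemma~\ref{le:dens}(a) with $\rho=1$. For $x\le\omega$, (\ref{gam}) now yields
$\eps\le F(x)+\gamma/(\delta x)\lesssim\omega x+\gamma/x$. If
$\omega=\sqrt\eps$, we take $x$ to be a small multiple of $\omega$ and get
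$\eps^{3/2}\lesssim\gamma$. So in all cases
\begin{equation}\label{om}
 \omega^3\lesssim\gamma .
\end{equation}
This proves (\ref{up}) and the upper bound in (\ref{two}).

\subsection{Lower bound}

Let $4\omega\le y\le\sqrt a$. By (\ref{fam}),
\[
 y^2\le\rho+\Psi(c)(t,t)\le\rho+2V+8\eps\le\rho+2V+y^2/2 .
\]
Lemma~\ref{le:dens}(b) gives $\rho\lesssim V$. Hence $\E q_1\gtrsim y^2$.
By (\ref{key}), $\E\nu^2\lesssim y^4$ and $\P(\bar d\le x)\lesssim x^2$ for
$x\ge y$. For any $R\ge1$, (\ref{med}) and (\ref{qb}) therefore give
\[
 y^2\lesssim\P(\bar d\le Ry)+\E[q_1;\bar d>Ry]\lesssim F(L_0Ry)+y^2/R^2 .
\]
With $R$ a large constant, $F(L_0Ry)\gtrsim y^2$. Given $x$ as in (\ref{two}),
take $y=\min(x/(L_0R),\sqrt{a_*})$. By (\ref{om}) we have $y\ge4\omega$ if
$k_2$ is large. Thus $F(x)\gtrsim y^2\gtrsim x^2$. \qed

\section{A Lyapunov function for partial updating}\label{sec:lyap}

\begin{theorem}\label{th:lyap}
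There is $p_0>0$, depending only on $\cS,b,\alpha,A$, such that for
$\kappa\in\{0,1\}$ and $0<p\le p_0$ every active trajectory satisfies
\begin{equation}\label{lyap}
 \cE(t+1)\le\cE(t)-\tfrac12\,p\,\gamma(t)\qquad\text{for all }t .
\end{equation}
Consequently $\eps(t)\to0$, and
$t^{-1}\sum_{s<t}\eps(s)\lesssim(pt)^{-2/3}$. Moreover
$\limsup_tf_t(x)\le k_2d(x)$ for all $x$, and
\[
 k_1x^2\le\liminf_{t\to\infty}F_t(x)\le\limsup_{t\to\infty}F_t(x)\le k_2x^2
 \qquad(0<x\le1).
\]
\end{theorem}

\begin{proof}
We keep the notation of Section~\ref{sec:gap}, with horizon $t+1$. Put
$\Delta=\sigma_{t+1}-\sigma_t=u_t(g(h)-\sigma)$ and $\zeta=z_{t+1}-z_t$. The
form (\ref{sym}) is symmetric, and its first and last terms are positive
semidefinite. Also $\E\sigma_sz_r=\sqrt\alpha(MC)(s,r)$. Hence
\begin{equation}\label{bal}
 \cE(t)-\cE(t+1)=p\gamma+\tfrac12\E[\Delta(h_{t+1}-h_t)]
 \ge p\gamma+\sqrt\alpha\,\E\Delta\zeta .
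\end{equation}
The last term is the interaction among neurons that move together. We show
that $|\E\Delta\zeta|\lesssim p^{3/2}\gamma$. A direct Gaussian tail estimate
would lose a factor $\sqrt{\log(1/\eps)}$, so we decompose $\zeta$ by scales.

Let $y_j=\min(2^j\omega,\sqrt a)$ for $0\le j\le n$, where $n$ is the first
index with $y_n=\sqrt a$. Choose $\rho_0\le\dots\le\rho_n=1$ with
$c_{\rho_j}(t,t)=y_j^2$. By Lemma~\ref{le:fam} we can write $z$ as a sum of
independent Gaussian parts with covariances $c_{\rho_0}$,
$c_{\rho_1}-c_{\rho_0}$, and so on. The $\sigma$-algebras $\cG_{\rho_j}$ then
decrease with $j$. Put
\[
 \zeta_{-1}=\zeta,\qquad\zeta_j=\E[\zeta\mid\cG_{\rho_j}],\qquad
 \pi_j=\P(U\mid\cG_{\rho_j}).
\]
Then $\zeta_n=0$. The increment $\zeta_{j-1}-\zeta_j$ is Gaussian, is
independent of $\cG_{\rho_j}$, and has norm at most $\|\zeta_{j-1}\|$.

We first bound these norms. We have $\|\zeta_{-1}\|^2\le4p\omega^2$. Since
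$C-c_{\rho_j}\preceq C-\Psi(c_{\rho_j})$,
\[
 \|\zeta_j\|^2\le\|\E[\Delta\mid\cG_{\rho_j}]\|^2\le4p\,\E\pi_j^2 .
\]
By Lemma~\ref{le:dens}(a), $\pi_j\lesssim x/y_j+\Gamma/x$ for every $x>0$, with
$\Gamma$ taken at scale $y_j$. Multiplying by $\pi_j\le1$ gives
$\E\pi_j^2\lesssim\eps x/y_j+\gamma/x$. For $j<n$ take $x=2^{j/2}\omega$. It
follows that
\[
 \|\zeta_{j-1}-\zeta_j\|\lesssim\sqrt p\;2^{-j/4}\omega\qquad(0\le j\le n).
\]

Next, $\E\pi_j^{3/4}\lesssim4^j\omega^2$ by (\ref{key}). This bound is trivial
in the remaining case $\omega>\sqrt a$. Interpolating with
$\E\pi_j\le\omega^2$,
\[
 \E\pi_j^{63/64}\le(\E\pi_j)^{15/16}(\E\pi_j^{3/4})^{1/16}
 \lesssim2^{j/8}\omega^2 .
\]
We average over $u_t$ and apply H\"older's inequality given $\cG_{\rho_j}$:
\[
 |\E\Delta\zeta|\le2p\sum_{j=0}^n\E\pi_j^{63/64}\,\|\zeta_{j-1}-\zeta_j\|_{64}
 \lesssim p^{3/2}\omega^3\sum_j2^{-j/8}\lesssim p^{3/2}\gamma,
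\]
where the last step is (\ref{om}). With (\ref{bal}) this proves (\ref{lyap})
for small $p$.

The energy is bounded, so $p\sum_t\gamma(t)\lesssim1$ and $\gamma(t)\to0$. By
(\ref{up}), $p\sum_t\eps(t)^{3/2}\lesssim1$. Jensen's inequality and
Theorem~\ref{th:gap} give the other claims.
\end{proof}

The product $pt$ is the mean number of updates per neuron. On this time scale
the bounds are uniform as $p\to0$.

\section{Fixed-point equations}\label{sec:rs}

Let $\kappa=1$. Write $\ell(t)=\|\eta_t\|$ for the width of the Gaussian noise,
denoted by $\sqrt{\alpha AD(t)}$ in \cite{BJS}. Let $\zeta$ be standard normal
and independent of $\xi$, put $X=\xi m+\ell\zeta$, and let $\sigma^*$ maximize
$X\sigma-\tilde b\sigma^2$ over $\cS$. The Maxwell construction of \cite{BJS}
gives the replica-symmetric equations
\begin{equation}\label{rs}
 m=\frac{\E\xi\sigma^*}{A},\quad a=\E\sigma^{*2},\quad
 \chi=\frac{\E\zeta\sigma^*}{\ell},\quad
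 \ell=\frac{\sqrt{\alpha a}}{1-\chi},\quad
 \tilde b=b-\frac{\alpha\chi}{2(1-\chi)} .
\end{equation}

\begin{theorem}\label{th:rs}
Let $\kappa=1$, and let $(m,a,\ell)$ solve (\ref{rs}) with $a>0$ and $\chi<1$.
There is $k>0$ such that
\[
 |m(t)-m|+|a(t)-a|+|\ell(t)-\ell|\ge k
\]
for every $p\in(0,1]$, every input allowed in Section~\ref{sec:mod}, and every
$t$.
\end{theorem}

\begin{proof}
Suppose the left side tends to zero along a sequence of choices of $p$, input
and $t$. We have $\chi>0$, since $\sigma^*$ is nondecreasing and nonconstant in
$\zeta$. By (\ref{iso}), $\ell(t)\le\sqrt{\alpha a(t)}+\|Y_t\|$, whereas
$\ell=\sqrt{\alpha a}+\ell\chi$. So $\liminf\|Y_t\|\ge\ell\chi$.

Take $\zeta=Y_t/\|Y_t\|$ in the definition of $X$ and $\sigma^*$. Then
\[
 \E[X\sigma_t-\tilde b\sigma_t^2]=Am\,m(t)+\ell\|Y_t\|-\tilde b\,a(t)
 \ge\E[X\sigma^*-\tilde b\sigma^{*2}]-o(1).
\]
The law of $X$ is fixed and the maximizer $\sigma^*$ is almost surely unique.
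Hence $\|\sigma_t-\sigma^*\|\to0$ and $\|Y_t\|\to\ell\chi$.

The triangle inequality for $\eta_t=\sqrt\alpha z_t+Y_t$ is now asymptotically
an equality. Therefore $z_t-\sqrt a\,\zeta$, $\eta_t-\ell\zeta$ and
$Y_t-\ell\chi z_t/\sqrt a$ tend to zero in $L^2$. The last of these is a linear
combination of the $z_s$, and replacing each $z_s$ by $\sigma_s$ preserves its
norm. This gives $\|Z_t-\lambda\sigma_t\|\to0$, where
$\lambda=\alpha\chi/(1-\chi)>0$. Thus $\|h_t-h^*\|\to0$ with
$h^*=X+\lambda\sigma^*$.

For $\sigma\in\cS$,
\[
 h^*\sigma-b\sigma^2=X\sigma-\tilde b\sigma^2
 -\tfrac\lambda2(\sigma-\sigma^*)^2+\tfrac\lambda2\sigma^{*2}.
\]
So $g(h^*)=\sigma^*$, and comparison with the neighbours of $\sigma^*$ in $\cS$
gives $d(h^*)\ge\lambda\delta/2$. Consequently $\eps(t)\to0$, $\gamma(t)\to0$
and $F_t(x)\to0$ for $x<\lambda\delta/2$. This contradicts (\ref{two}) with
$a_*=a/2$.
\end{proof}

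\section{Fully parallel updating}\label{sec:cyc}

Now let $p=1$, so that $w$ reduces to $(\xi,\sigma_0)$. The susceptibility used
in \cite{BJS} is $\chi(t)=\sum_k(s_{k+1}-s_k)f_t(\theta_k)$.

\begin{theorem}\label{th:cyc}
Let $p=1$ and let the trajectory be active.

(a) For $\kappa\in\{0,1\}$ we have $\P(\sigma_{t+2}\ne\sigma_t)\to0$ and
$\chi(t)\chi(t+1)\to0$.

(b) For $\kappa=0$ we have
$\limsup_{s,t\to\infty}\P(\sigma_s\ne\sigma_t)>0$. In particular, if
$\sigma_{2t}$ and $\sigma_{2t+1}$ converge in $L^2$, their limits form a
two-cycle in which a positive fraction of the neurons oscillates.
\end{theorem}

\begin{proof}[Proof of (a)]
We use the Lyapunov function of \cite{Per,BJS}. The sequence
$\E\sigma_{t+1}h_t-ba(t)-ba(t+1)$ is bounded. By the symmetry of (\ref{sym})
and by (\ref{margin}), its increment is at least
$\delta\,\E[d(h_{t+1});\sigma_{t+2}\ne\sigma_t]$. As $f_{t+1}\lesssim1$, the
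first claim follows.

Fix $0<y\le\sqrt{a_*}$ and choose $\rho$ with
$\min(c_\rho(t,t),c_\rho(t+1,t+1))=y^2$. For $r=t$ and $r=t+1$,
Lemma~\ref{le:dens}(a) and Jensen's inequality give
$\chi(r)\lesssim y^{-1}(\E\,\Var(\sigma_{r+1}\mid\cG_\rho))^{3/4}$. Since
$\Psi(c_\rho)\preceq c_\rho$, one of these two mean variances is at most
$2y^2+8\P(\sigma_{t+2}\ne\sigma_t)$. Hence
$\limsup\min(\chi(t),\chi(t+1))\lesssim\sqrt y$. Let $y\to0$ and use
$\chi\lesssim1$.
\end{proof}

For $\kappa=0$ we have $\eta=\sqrt\alpha z$ and $M=G$. By induction, $\sigma_t$
depends only on $w$ and on the $z_s$ with $t-s$ odd, so $G(t,s)=0$ when $t-s$
is even. For $j=0,1$ let $\cK_j$ be the closed convex cone in $L^2$ generated
by the $\sigma_t$ with $t\equiv j$ modulo 2.

\begin{lemma}\label{le:desc}
Let $p=1$ and $\kappa=0$. Suppose that $X=\sum_{r\equiv j}\beta_r\sigma_r$,
with summable $\beta_r\ge0$, belongs to $\cK_{1-j}$. If $\beta_s>0$ and
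$s\ge1$, then $\sigma_{s-1}\in\cK_j$.
\end{lemma}

\begin{proof}
Otherwise there is $\psi\in L^2$ such that $v_r=\E\psi\sigma_r$ satisfies
$v_r\ge0$ for $r\equiv j$ and $v_{s-1}<0$. Since $z$ and $\sigma$ have the same
Gram matrix, $v$ lies in the Cameron--Martin space of $z$. So the laws of $z$
and $z+\lambda v$ are equivalent for each $\lambda$. Elements of $\cK_{1-j}$
are limits of functions of $w$ and $(z_r)_{r\equiv j}$ that are nondecreasing
in each $z_r$. Hence, almost surely, $\lambda\mapsto X(w,z+\lambda v)$ is
nondecreasing on the rationals.

On the other hand, each $Z_r$ takes finitely many values. So for fixed $w$ each
$\sigma_t$ is locally constant off finitely many hyperplanes
$\{z_r=\text{const}\}$. By Lemma~\ref{le:eff}(a), almost surely no point of the
line $z+\lambda v$ lies on two of these countably many hyperplanes with
different indices $r$.

Near a generic value of $(z_0,\dots,z_{s-2})$ we have
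$\sigma_s=g(\text{const}+\sqrt\alpha z_{s-1})$. As $v_{s-1}\neq0$, the line
crosses a jump of $\sigma_s$ in the variable $z_{s-1}$ with positive
probability. At the crossing $z_{s-1}$ is decreasing, and no other variable
meets a hyperplane. Thus $\sigma_s$ jumps down and, by monotonicity, no
$\sigma_r$ jumps up. The series for $X$ converges uniformly, so $X$ jumps down.
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cyc}(b)]
Suppose instead that $\sigma_t\to\sigma_\infty$ in $L^2$. Then
$\sigma_\infty\in\cK_0\cap\cK_1$. By (\ref{iso}), $m(t),z_t,Z_t,h_t$ converge
too, and $\gamma(t)\to0$ by (\ref{gam}).

\emph{Step 1: the cones are separated.} We claim $\sigma_0\notin\cK_1$. The
matrix $\Psi(C)$ has nonnegative entries. By Lemma~\ref{le:dens}(b) its
diagonal entries at times $\ge1$ are bounded below, and by convergence so are
all its entries with both times large. If nonnegative combinations of
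$\sigma_1,\sigma_3,\dots$ tended to $\sigma_0$, their mean conditional
variances given $w$ would tend to zero. So would the sums of their
coefficients, forcing $\sigma_0=0$. This proves the claim.

By Lemma~\ref{le:desc} with $X=\sigma_s$ and induction, no $\sigma_s$ lies in
the cone of the other parity. Applying the lemma once more, any $X$ satisfying
its hypothesis has all $\beta_r=0$.

\emph{Step 2: the response to early times vanishes.} For all $r$ and $t$,
$\alpha\sum_sG(t,s)C(s,r)=\E Z_t\sigma_r\lesssim1$. All terms are nonnegative,
$C(s,s)\ge a_*$, and $C(s,r)\ge a_*/2$ for large $s,r$. So $\sum_sG(t,s)$ is
bounded in $t$. Passing to a subsequence of even $t$, and to one of odd $t$, we
obtain
\[
 Z_\infty/\alpha=\sum_{s\text{ odd}}\beta_s\sigma_s+\lambda_1\sigma_\infty
 =\sum_{s\text{ even}}\beta_s\sigma_s+\lambda_0\sigma_\infty .
\]
Here $\beta_s=\lim G(t,s)$ is summable, and $\lambda_j\ge0$ is the mass that
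escapes to late times. Choose $j$ with $\lambda_j\le\lambda_{1-j}$. Then
$\sum_{s\equiv j}\beta_s\sigma_s\in\cK_{1-j}$, so these $\beta_s$ vanish by
Step~1. Thus $Z_\infty=\alpha\lambda_j\sigma_\infty$, and along a subsequence
$G(t,s)\to0$ for every $s$.

\emph{Step 3: the limit has no pseudogap.} For a smooth function $\psi$ of a
standard Gaussian vector, $\E|\psi-\E\psi|\le\sqrt{\pi/2}\,\E|\nabla\psi|$
\cite{Pis}. Apply this, given $(w,z_\infty)$, to mollifications of $\sigma_t$.
Their partial derivatives in $\eta_s$ are nonnegative, with means tending to
$G(t,s)$. The conditional standard deviation of $z_s$ is at most
$\|\sigma_s-\sigma_\infty\|$. Along the subsequence, therefore,
\[
 \E\big|\sigma_t-\E[\sigma_t\mid w,z_\infty]\big|
 \lesssim\sum_sG(t,s)\|\sigma_s-\sigma_\infty\|\to0 .
\]
So $\sigma_\infty$ is a function of $(w,z_\infty)$. It is nondecreasing in
$z_\infty$, because $\E z_sz_\infty\ge0$ for all $s$.

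It follows that the density of
$h_\infty=\xi m(\infty)+\sqrt\alpha z_\infty+\alpha\lambda_j\sigma_\infty$ is a
finite sum of Gaussian pieces restricted to intervals. For small $x$, then,
$\P(d(h_\infty)\le x)$ is either zero or at least a positive multiple of $x$.
Both cases contradict the limit of (\ref{two}).
\end{proof}

For an input independent of the pattern, even and odd times are uncorrelated
and (b) is familiar from the SK model \cite{GDM}. Its content lies in the
retrieval regime, where both are close to the same pattern.

\section{Concluding remarks}\label{sec:con}

For symmetric, monotone inputs and active trajectories, we have shown that
updating a small but extensive fraction of the neurons drives the fraction of
unstable ones to zero. The late states have a linear pseudogap in place of the
gap predicted by the Maxwell construction. In the Hebbian network the order
parameters avoid the nontrivial solutions of (\ref{rs}) with $\chi<1$ for every
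$p$. The proof gives no useful value for the distance, which may be too small
to see in simulations such as those of \cite{BJS}.

Several questions remain. The constant $p_0$ is not explicit, and we have no
matching lower bound for the rate $(pt)^{-2/3}$. We have not proved that the
configuration converges for small $p$, or that it converges along even times
for $p=1$. Theorem~\ref{th:cyc}(b) thus leaves a choice between a macroscopic
two-cycle and an endless slow drift. Its proof does not cover Hebbian
couplings, where the term $G^2$ in $M$ couples the two parities. Finally, all
results take $N\to\infty$ at fixed $p$ and $t$. They do not describe times that
grow with $N$, or updates of strictly one neuron at a time.

\end{document}
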